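# A Short Proof of the Insertion Correcting Capability of Quantum Deletion-Correcting Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura, Sato, and Nozaki proved that a quantum code on $n$ qudits corrects $t\le n$ deletion errors exactly when it corrects a total of at most $t$ deletion and insertion errors. Here an insertion is a quantum channel that is undone by deleting the inserted positions, and correction means exact recovery by a quantum channel. Their proof classifies the insertion channels and then invokes a theorem of Shibayama and Ouyang. This paper gives a proof that needs neither step. Any two such errors with the same output length become $t$-deletion errors once a suitable common set of positions is discarded. This suffices because the Knill–Laflamme condition involves only two errors at a time. We also prove the equivalence for each fixed split of $t$ into deletions and insertions, and show that the same recovery channels restore pure codewords after insertions that are not channels.

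## I. Introduction

For classical codes, deletions and insertions are equally hard to correct: Levenshtein [1] showed that a code correcting $t$ deletions corrects every combination of at most $t$ deletions and insertions. The reason is a count. If two codewords can lead to the same received word, strike out every symbol that was inserted in either case. What remains is a long common subsequence of the two codewords.

For quantum codes, a deletion is a partial trace, and an insertion is a quantum channel that is undone by a partial trace. Hagiwara conjectured that Levenshtein's theorem remains true in this setting [2, Sec. 3]; see also the survey [3].

The conjecture was settled in stages. Shibayama and Ouyang [4] treated insertions of product states, using commutation rules for Kraus operators and the Knill–Laflamme (KL) condition [5]. Shibayama [6] verified that the KL condition applies when the number of qudits changes, and obtained the equivalence of a single deletion and a single insertion. Bulled and Ouyang [7] treated permutation-invariant codes. Nakamura, Sato, and Nozaki [8, Cor. 2] then proved the conjecture for all codes. Their proof, the only general one we know of, has four steps:

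1. A Choi-state argument shows that every insertion channel appends a fixed state.
2. Every composite error is rearranged so that its deletions come first.
3. A comparison of spans of Kraus operators reduces entangled inserted states to product states.
4. The theorem of [4] is applied. Its proof exchanges deletions for insertions one at a time.

This paper proves the same theorem (Theorem 2) without these steps. We apply the classical count to two *errors* instead of two codewords. Striking out the positions inserted by either error turns both into deletion errors, so the deletion decoder recovers both. By the KL condition, errors that can be recovered in pairs can be recovered all together. The proof never determines the form of an insertion channel and never computes one of its Kraus operators. Its only outside ingredient is the KL theorem, on which [4] and [8] also rely. The count is the one behind Levenshtein's theorem, and the pairwise form of the KL condition is standard. Our contribution is the observation that these two facts already give the result.

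We add two supplements, neither of which is needed for Theorem 2. First, for any fixed $s,r$ with $s+r=t\le n$, correcting $s$ deletions and $r$ insertions is equivalent to correcting $t$ deletions (Theorem 3). This reproves the theorem of [4]. Second, the recovery channels of Theorem 2 restore pure codewords after the *generalized* insertions of [8], which need not be channels (Theorem 4). For those errors, [8] shows that distinct states stay distinct, but does not give a recovery channel.

Section II fixes the definitions. Section III proves the main theorem. Sections IV and V give the two supplements, and Section VI concludes. The Appendix recalls the proof of the KL theorem.

## II. Preliminary

This section collects the notation, the KL condition, and the error model, which is that of [8].

### A. Notations

Fix an integer $l\ge2$. Write $[n]:=\{1,\dots,n\}$ and $\mathcal H_n:=(\mathbb C^l)^{\otimes n}$, with $\mathcal H_0:=\mathbb C$. The computational basis of $\mathcal H_n$ consists of the vectors $|\boldsymbol x\rangle$ with $\boldsymbol x\in\{0,\dots,l-1\}^n$. We write $\mathbf I$ for an identity matrix, and $\mathbf M\le\mathbf M'$ if $\mathbf M'-\mathbf M$ is positive semidefinite.

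### B. Quantum States and Quantum Channels

A *state* of length $n$ is a positive semidefinite operator on $\mathcal H_n$ with trace one. A *channel* with input length $n$ and output length $m$ is a map
$$\mathcal E(\rho)=\sum_\alpha \mathbf E_\alpha\rho\,\mathbf E_\alpha^\dagger,\qquad \mathbf E_\alpha:\mathcal H_n\to\mathcal H_m,\qquad \sum_\alpha\mathbf E_\alpha^\dagger\mathbf E_\alpha=\mathbf I .$$
The set $\{\mathbf E_\alpha\}$ is a *Kraus set* of $\mathcal E$.

A *quantum code* is a nonzero subspace $\mathcal C\subset\mathcal H_n$, and $\Pi$ denotes the orthogonal projector onto it. A *codeword* is a pure state $\phi=|\phi\rangle\langle\phi|$ with $|\phi\rangle\in\mathcal C$.

**Definition 1.** A channel $\mathcal R$ *recovers* a channel $\mathcal E$ if $\mathcal R\circ\mathcal E(\phi)=\phi$ for every codeword $\phi$. The code $\mathcal C$ *corrects* a set of channels if, for each $m$, a single channel $\mathcal R_m$ recovers all members of output length $m$.

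Thus the receiver knows how many qudits arrived, but not which error occurred. One may equally describe unknown error positions by a random mixture of channels. Indeed, $\mathcal R_m$ recovers every mixture of these members by linearity. Conversely, a channel that recovers a finite mixture with positive weights recovers each component, because $\phi$ is pure.

**Theorem 1** (Knill–Laflamme [5]; see [6] for $m\ne n$). *Take a set of channels with input length $n$ and output length $m$, and fix a Kraus set for each. Then $\mathcal C$ corrects this set if and only if*
$$\Pi\,\mathbf E^\dagger\mathbf F\,\Pi\ \text{ is a scalar multiple of }\Pi \tag{1}$$
*for all $\mathbf E,\mathbf F$ in the union of these Kraus sets.*

Each instance of Eq. (1) involves at most two channels. Applying Theorem 1 first to each pair and then to the whole set gives the following.

**Corollary 1.** *If every two members of a set of channels (possibly equal) that have the same output length are recovered by a common channel, then $\mathcal C$ corrects the set.*

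### C. Deletion and Insertion Errors

The *deletion error* $\mathcal D_P$ traces out the qudits at the positions in $P$ and keeps the others in order. It counts as $|P|$ deletions.

An *insertion error* at a set $Q$ of output positions is a channel $\mathcal I_Q$ with
$$\mathcal D_Q\circ\mathcal I_Q(\rho)=\rho\quad\text{for every state }\rho .$$
A *generalized insertion* at $Q$ replaces a state $\rho$ by any state $\sigma$ with $\mathcal D_Q(\sigma)=\rho$, with no condition on how $\sigma$ depends on $\rho$. Each counts as $|Q|$ insertions. An insertion error acts on every state as a generalized insertion.

An *$(s,r)$-error* is a composition of deletion and insertion errors, in any order, with $s$ deletions and $r$ insertions in all. It changes the length from $n$ to $n-s+r$. We say that $\mathcal C$

- *corrects $t$ deletion errors* if it corrects $\{\mathcal D_P : P\subset[n],\ |P|=t\}$;
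- *corrects a total of at most $t$ deletion and insertion errors* if it corrects the set of all $(s,r)$-errors with $s+r\le t$.

Each step of a composite error keeps the unaffected qudits in order. Hence the position sets of the steps determine where every qudit goes. Call an output position *new* if its qudit was inserted by one of the steps. An $(s,r)$-error has at most $r$ new positions.

## III. Correcting Capability for Deletion and Insertion Errors

This section proves the main theorem. We first check that discarding all inserted qudits leaves a deletion error. This is a variant of [8, Thm. 9] that keeps track of the positions.

**Lemma 1.** *Let $\sigma$ be obtained from $\rho$ by a sequence of deletions and generalized insertions. Let $T$ be a set of positions of $\sigma$ that contains all new positions. Then*
$$\mathcal D_T(\sigma)=\mathcal D_P(\rho),$$
*where $P$ is the set of positions of $\rho$ whose qudits are deleted on the way or end up in $T$. In particular, if $T$ contains the new positions of an $(s,r)$-error $\mathcal E$, then $\mathcal D_T\circ\mathcal E$ is a deletion error.*

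*Proof.* We use induction on the number of steps. With no steps, $P=T$. Otherwise, let $\sigma'$ be the state before the last step. Let $T'$ be the set of positions of $\sigma'$ whose qudits are deleted by that step or end up in $T$.

If the last step is a deletion, then $\mathcal D_T(\sigma)=\mathcal D_{T'}(\sigma')$ because partial traces compose. If it is an insertion at $Q$, then $Q\subset T$, and tracing out $Q$ first gives
$$\mathcal D_T(\sigma)=\mathcal D_{T'}(\mathcal D_Q(\sigma))=\mathcal D_{T'}(\sigma').$$
In both cases $T'$ contains the new positions of $\sigma'$, so $\mathcal D_{T'}(\sigma')=\mathcal D_P(\rho)$ by induction. The last assertion holds because $P$ does not depend on $\rho$. ∎

**Theorem 2** ([8, Cor. 2]). *Let $\mathcal C\subset\mathcal H_n$ be a quantum code and let $0\le t\le n$. Then $\mathcal C$ corrects $t$ deletion errors if and only if it corrects a total of at most $t$ deletion and insertion errors.*

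*Proof.* The "if" part holds because a $t$-deletion error is a $(t,0)$-error.

Conversely, let $\mathcal R$ recover all $t$-deletion errors. For $i=1,2$, let $\mathcal E_i$ be an $(s_i,r_i)$-error with $s_i+r_i\le t$, and suppose that both have output length $m$. Since $m=n-s_i+r_i$, we have $2r_i\le m-n+t$. Hence
$$r_1+r_2\ \le\ m-(n-t)\ \le\ m. \tag{2}$$
So we can choose a set $T\subset[m]$ of size $m-(n-t)$ that contains the new positions of both errors.

By Lemma 1, $\mathcal D_T\circ\mathcal E_1$ and $\mathcal D_T\circ\mathcal E_2$ are deletion errors. Their output length is $n-t$, so they are $t$-deletion errors. Thus $\mathcal R\circ\mathcal D_T$ recovers both $\mathcal E_1$ and $\mathcal E_2$, and Corollary 1 completes the proof. ∎

By Theorem 1, the KL conditions for the two sets of errors are equivalent as well. This is the other formulation of the result in [8, Cor. 2].

**Example 1.** Let $n=5$ and $t=2$. Denote the input qudits by $q_1,\dots,q_5$ and an inserted qudit by $*$. The two $(1,1)$-errors below have new positions $2$ and $4$, so we take $T=\{2,4\}$:
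$$\begin{aligned}
\mathcal E_1&:\ (q_1,\ *,\ q_2,\ q_4,\ q_5)\ \xrightarrow{\ \mathcal D_T\ }\ (q_1,q_2,q_5),\\
\mathcal E_2&:\ (q_2,\ q_3,\ q_4,\ *,\ q_5)\ \xrightarrow{\ \mathcal D_T\ }\ (q_2,q_4,q_5).
\end{aligned}$$
The results are the $2$-deletion errors $\mathcal D_{\{3,4\}}$ and $\mathcal D_{\{1,3\}}$.

## IV. Correcting Capability for Fixed Numbers of Deletions and Insertions

This section strengthens the easy direction of Theorem 2. In particular, it shows that correcting $t$ insertions implies correcting $t$ deletions. For insertions of product states, the result is due to Shibayama and Ouyang [4, Thm. 2.5]. Equation (3) below is a many-qudit form of their Lemma 3.4. We obtain it in one step from the classical construction of a common supersequence.

Let $\mathbf D_{P,\boldsymbol x}$ be the tensor product with $\langle x_j|$ at the $j$th position of $P$ and the identity elsewhere. Then $\{\mathbf D_{P,\boldsymbol x}\}_{\boldsymbol x}$ is a Kraus set of $\mathcal D_P$. The isometry $\mathbf D_{Q,\boldsymbol x}^\dagger$ is the single Kraus operator of the insertion error that places $|\boldsymbol x\rangle$ at $Q$.

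**Theorem 3.** *Let $\mathcal C\subset\mathcal H_n$ be a quantum code, and fix $s,r\ge0$ with $s+r=t\le n$. The following are equivalent.*

1. *$\mathcal C$ corrects $t$ deletion errors.*
2. *$\mathcal C$ corrects the set of all $(s,r)$-errors.*
3. *$\mathcal C$ corrects the set of errors that delete $s$ qudits and then insert $r$ computational basis states.*

*Proof.* Theorem 2 gives 1) ⇒ 2), and 2) ⇒ 3) is immediate. Assume 3), and take two Kraus operators $\mathbf D_{P,\boldsymbol z}$, $\mathbf D_{P',\boldsymbol z'}$ of $t$-deletion errors. Factor them as $\mathbf A_1\mathbf B_1$ and $\mathbf A_2\mathbf B_2$, where $\mathbf B_i$ deletes $s$ of the qudits and $\mathbf A_i:\mathcal H_{n-s}\to\mathcal H_{n-t}$ deletes the other $r$.

Start with a row $K$ of $n-t$ sites, which represent the qudits kept by $\mathbf A_i$. The row has $n-t+1$ gaps, counting the ends. In each gap, place as many sites as $\mathbf A_1$ deletes from that gap, followed by as many sites as $\mathbf A_2$ deletes from it. Call the two sets of added sites $X$ and $Y$, so that $|X|=|Y|=r$.

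Identify the input of $\mathbf A_1$ with $K\cup X$ and that of $\mathbf A_2$ with $K\cup Y$, each in row order. With subscripts indicating sites, we have
$$\mathbf A_1=\mathbf I_K\otimes\langle\boldsymbol x|_X,\qquad \mathbf A_2=\mathbf I_K\otimes\langle\boldsymbol y|_Y$$
for some $\boldsymbol x,\boldsymbol y$. The operators
$$\mathbf J_1:=\mathbf I_{K\cup X}\otimes|\boldsymbol y\rangle_Y,\qquad \mathbf J_2:=\mathbf I_{K\cup Y}\otimes|\boldsymbol x\rangle_X$$
each insert $r$ basis states, and
$$\mathbf A_1^\dagger\mathbf A_2=\mathbf I_K\otimes|\boldsymbol x\rangle_X\langle\boldsymbol y|_Y=\mathbf J_1^\dagger\mathbf J_2. \tag{3}$$
Therefore
$$\Pi(\mathbf A_1\mathbf B_1)^\dagger(\mathbf A_2\mathbf B_2)\Pi=\Pi(\mathbf J_1\mathbf B_1)^\dagger(\mathbf J_2\mathbf B_2)\Pi .$$
Each $\mathbf J_i\mathbf B_i$ is a Kraus operator of an error in 3), so the right side is a multiple of $\Pi$ by Theorem 1. Hence Eq. (1) holds for $t$-deletion errors, which gives 1). ∎

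## V. Correcting Capability for Generalized Insertion Errors

This section shows that generalized insertions require no new decoder.

**Theorem 4.** *Suppose that $\mathcal C\subset\mathcal H_n$ corrects $t\le n$ deletion errors, and let $\mathcal R_m$ be recovery channels given by Theorem 2. Let a state $\sigma$ of length $m$ be obtained from a codeword $\phi$ by $s$ deletions and $r$ generalized insertions, in any order, where $s+r\le t$. Then $\mathcal R_m(\sigma)=\phi$.*

*Proof.* Let $Q$ be the set of new positions of $\sigma$. Lemma 1 gives $\mathcal D_Q(\sigma)=\mathcal D_P(\phi)=:\eta$, with $|P|\le s$ and $|Q|\le r$. Put
$$\tau:=\eta\otimes l^{-|Q|}\,\mathbf I_Q,$$
where the second factor occupies the positions $Q$. This is the output of a $(|P|,|Q|)$-error applied to $\phi$, so $\mathcal R_m(\tau)=\phi$.

Let $\mathbf N$ be the projector onto the kernel of $\eta$. Then $\mathbf N\otimes\mathbf I_Q$ projects onto the kernel of $\tau$, and
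$$\operatorname{tr}\big(\sigma(\mathbf N\otimes\mathbf I_Q)\big)=\operatorname{tr}(\eta\mathbf N)=0 .$$
So the support of $\sigma$ lies in that of $\tau$, and $\sigma\le c\tau$ for some $c>0$. It follows that $0\le\mathcal R_m(\sigma)\le c\phi$. Since $\phi$ has rank one and $\mathcal R_m(\sigma)$ has trace one, $\mathcal R_m(\sigma)=\phi$. ∎

Insertion errors are special generalized insertions. Hence Theorems 2 and 3 remain true for generalized insertions, provided that correction means recovery of every pure codeword by a channel.

**Remark 1.** For generalized insertions, [8, Def. 2] uses a weaker notion of correction. It applies to an arbitrary set of states of length $n$ and asks only that distinct members never lead to the same output. In that sense, too, correcting $t$ deletions implies correcting a total of at most $t$ deletions and generalized insertions [8, Thm. 10]. Our count gives this at once. If $\sigma$ arises from both $\rho_1$ and $\rho_2$, choose $T$ by Eq. (2). By Lemma 1, $\mathcal D_T(\sigma)$ then arises from both by $t$ deletions.

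Under this weaker notion, correcting one generalized insertion does not imply correcting one deletion [8, Ex. 4]. That example is a pair of states, one of them mixed. It does not conflict with the results above, which concern subspaces and recovery channels.

## VI. Conclusion

We derived the quantum version of Levenshtein's theorem from the classical count and the pairwise form of the KL condition. No description of the insertion channels was needed. We also obtained the equivalence for each fixed split of the errors, and recovery of pure codewords after generalized insertions.

The recovery channels come from the KL theorem, and we make no claim about their efficiency. For one family of codes, a decoding algorithm for composite errors is given in [9]. It would be useful to know when an efficient deletion decoder yields an efficient decoder for deletions and insertions together.

## Appendix: Proof of Theorem 1

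We recall the standard argument of [5] in a form that allows $m\neq n$ and infinitely many channels. Let $\mathcal K$ be the union of the Kraus sets.

Suppose that a channel with Kraus set $\{\mathbf R_k\}$ recovers every member. For $\mathbf E\in\mathcal K$ and a codeword $\phi$, we have $\mathbf R_k\mathbf E\,\phi\,\mathbf E^\dagger\mathbf R_k^\dagger\le\phi$. So $\mathbf R_k\mathbf E$ maps each vector of $\mathcal C$ to a multiple of itself. By linearity, it acts on $\mathcal C$ as a scalar $c_k(\mathbf E)$. Therefore
$$\Pi\mathbf E^\dagger\mathbf F\Pi=\sum_k\Pi\mathbf E^\dagger\mathbf R_k^\dagger\mathbf R_k\mathbf F\Pi=\sum_k c_k(\mathbf E)^*c_k(\mathbf F)\,\Pi .$$

Conversely, assume Eq. (1). On the finite-dimensional space $V:=\operatorname{span}\{\mathbf E\Pi:\mathbf E\in\mathcal K\}$, the relation $\mathbf X^\dagger\mathbf Y=\langle\mathbf X,\mathbf Y\rangle\Pi$ defines an inner product. Let $\{\mathbf X_k\}$ be an orthonormal basis. Then $\mathbf G:=\sum_k\mathbf X_k\mathbf X_k^\dagger$ is an orthogonal projector, and $\mathbf G\mathbf X=\mathbf X$ for all $\mathbf X\in V$. Fix any state $\omega$ of length $n$ and define the channel
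$$\mathcal R(\sigma):=\sum_k\mathbf X_k^\dagger\sigma\mathbf X_k+\operatorname{tr}\big((\mathbf I-\mathbf G)\sigma\big)\,\omega .$$
For $\mathbf E\in\mathcal K$ and $|\phi\rangle\in\mathcal C$, we have $(\mathbf I-\mathbf G)\mathbf E|\phi\rangle=0$ and $\mathbf X_k^\dagger\mathbf E|\phi\rangle=\langle\mathbf X_k,\mathbf E\Pi\rangle|\phi\rangle$. Thus $\mathcal R\circ\mathcal E(\phi)$ is a multiple of $\phi$ for every member $\mathcal E$. It has trace one, so it equals $\phi$. ∎
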